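\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bH}{\bar{\mathbf{H}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\rh}{\bm{\rho}}

\begin{document}

\title{The High-SNR Computation Capacity of Generic Gaussian MIMO Multiple Access Channels with Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compute-and-forward lets a receiver decode the sum of several messages without decoding each of them. This paper determines the best rate for this task on a Gaussian multiple-input multiple-output (MIMO) multiple access channel (MAC), up to an error that vanishes as the number of users and the power $P$ both grow. Each user has $t$ antennas, the receiver has $r>t$ antennas, and the code may choose the message group. The channel matrices are real, fixed, known, bounded, of rank $t$ and in general position. We prove that the capacity is $\frac t2\log\frac Pt+\frac12\log\kappa+o(1)$, where $\kappa$ is a max-min determinant over space-time receive combiners of all lengths. Thus, in this limit, no code beats a linear combiner followed by one long lattice. For $t=1$ and $t=r-1$, $\kappa$ is the value of a semidefinite program. For isotropic channels, the loss from the cut-set bound is $\frac12\log\binom rt$ to within $\frac14\log(2r)$ nats. Computing is then strictly slower than multicasting on the reciprocal channel when $t\ge2$, and the difference can grow linearly with the number of antennas.
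\end{abstract}

\section{Introduction}

A receiver in a wireless network often needs only a function of the transmitted messages. Compute-and-forward (CF) \cite{NG} uses nested lattice codes to deliver a linear combination directly. On a single-antenna channel with equal gains, it delivers the sum at rate $\frac12\log P$ for any number of users, which meets the cut-set bound at high signal-to-noise ratio (SNR). Achievable rates with several antennas are given in \cite{ZNGE,NCNC}.

Decoding a sum is also the first step of compute-forward multiple access (CFMA) \cite{ZG}. Zhang, Evans and Zhu \cite{ZEZ,ZEZ2} carry CFMA over to the two-user MIMO MAC by spreading one long lattice codeword over the antennas of each user, so that the rate of the sum becomes a ratio of determinants. Their simulations on generic MIMO channels show that this rate is usually too small for their capacity condition, even at high power. They ask whether the construction can be improved, and they propose extending it to more users. This leads to a more basic question: how fast can a sum be decoded over a MIMO MAC by any code?

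If the users have at least as many antennas as the receiver, lattice codes meet the cut-set bound at high SNR; see \cite{KKE} for two users. Otherwise, the users arrive in different subspaces. The pre-log factor is still easy to find (see \cite{DSJ} for analog computation), but we know of no published converse that determines the constant term. This term is the whole benefit of the extra receive antennas. A natural guess comes from duality. Computation and broadcast problems are related in \cite{ZPGS}, and for single-antenna users the design of a receive beamformer for analog computation is equivalent to multicast beamforming \cite{ZH}. One may therefore expect the multicast capacity \cite{JL} of the reciprocal channel.

This paper determines the constant term when there are many users whose channel matrices are bounded, of full column rank and in general position. We first show that a long lattice code, with one scaling matrix per user and a space-time combiner at the receiver, achieves a max-min determinant. Our main result is a matching converse for arbitrary encoders and decoders. We then evaluate the determinant in several cases and find that, in general, it gives neither the cut-set value nor the multicast value. The converse is asymptotic in both the power and the number of users. It concerns decoding the sum, and we do not study the later steps of CFMA.

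\section{System Model}

Let $1\le t<r$, and let $\m H_1,\m H_2,\ldots$ be a bounded sequence of real $r\times t$ matrices of rank $t$, known to all terminals. As in \cite{ZEZ}, we stack $n$ channel uses and write $\bH=\m I_n\otimes\m H$, with $n$ clear from the context. When the first $L$ users are present, the receiver observes
\begin{equation}
\m y=\sum_{l=1}^L\bH_l\m x_l+\m z,\qquad \m z\sim\mathcal N(\m 0,\m I_{rn}).
\end{equation}
Logarithms are natural. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|$ is the Euclidean or the operator norm.

A code consists of a finite abelian group $\mathbb W$, $L$ encoders and a decoder. The messages $w_l$ are independent and uniform on $\mathbb W$. The input $\m x_l\in\R^{tn}$ is a function of $w_l$ with $\E\|\m x_l\|^2\le nP$. The decoder estimates $\sum_l w_l$ from $\m y$ with average error probability $P_e$, and the rate is $\frac1n\log|\mathbb W|$. The \emph{computation capacity} $C_L(P)$ is the supremum of all $R$ for which there are codes of rate at least $R$ with $n\to\infty$ and $P_e\to0$.

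For a set $\cB$ of users, let
\begin{equation}
\m s_\cB=\sum_{l\in\cB}\bH_l\m x_l,\qquad u_\cB=\sum_{l\in\cB}w_l.
\end{equation}
Every code has the following \emph{subset property}: $u_\cB$ can be estimated from $\m s_\cB+\m z$ with error probability at most $P_e$. To see this, fix the other messages at their best values, add the corresponding signals, run the decoder and subtract those messages. Taking $\cB=\{l\}$ gives the cut-set bound
\begin{equation}\label{eq_cut}
C_L(P)\le\frac t2\log\frac Pt+\min_{l\le L}\frac12\log\det(\m H_l^T\m H_l)+o(1),\qquad P\to\infty.
\end{equation}

We call the sequence $(\m H_l)$ \emph{generic} if it has an infinite subsequence such that each proper subspace of $\R^r$ contains the column spaces of only finitely many of its terms. For example, let the $\m H_l$ be i.i.d., and suppose that each proper subspace contains the column space of $\m H_1$ with probability zero. Then, almost surely, the columns of any $r$ users span $\R^r$, so the sequence is generic.

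\section{Coding Scheme}\label{sec_code}

A \emph{combiner of length $N$} is a real $tN\times rN$ matrix $\m U$ with $\m U\m U^T=\m I$. For a finite set $\cF$ of $r\times t$ matrices, define
\begin{equation}\label{eq_kappa}
\kappa(\cF)=\sup_{N\ge1}\ \sup_{\m U}\ \min_{\m H\in\cF}\ \bigl|\det\bigl(\m U(\m I_N\otimes\m H)\bigr)\bigr|^{2/N},
\end{equation}
where $\m U$ ranges over the combiners of length $N$. The numbers $\kappa_L=\kappa(\{\m H_1,\ldots,\m H_L\})$ are nonincreasing, and we denote their limit by $\kappa_\infty$.

Fix a combiner for which $\m T_l=\m U(\m I_N\otimes\m H_l)$ is invertible for all $l\le L$. Let $n$ be a multiple of $N$, and put $D=tn$ and $\bar{\m T}_l=\m I_{n/N}\otimes\m T_l$. The receiver applies $\m U$ to each block of $N$ outputs and obtains
\begin{equation}
\m y'=\sum_l\bar{\m T}_l\m x_l+\m z',\qquad \m z'\sim\mathcal N(\m 0,\m I_D).
\end{equation}
For a small $\delta>0$, user $l$ has the shaping set
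\begin{equation}
\mathcal E_l=\{\m v\in\mathbb Z^D:\|\delta\bar{\m T}_l^{-1}\m v\|^2\le nP\}.
\end{equation}
Let $M$ be the largest number of integer points in a ball of radius $(1+\delta)\sqrt D/\delta$, and take a prime $p\in[n,2n]$. Let $k_1$ be the least integer with $p^{k_1}\ge nM$, and let $k_2$ be the largest integer with $np^{k_1+k_2}\le\min_l|\mathcal E_l|$. The message group is $\mathbb F_p^{k_2}$.

Draw $\m A\in\mathbb F_p^{k_1\times D}$, $\m B\in\mathbb F_p^{k_2\times D}$ and dithers $\m d_l\in\mathbb F_p^{k_1}$, $\m d_l'\in\mathbb F_p^{k_2}$ uniformly and independently. User $l$ takes the first $\m v_l\in\mathcal E_l$ with
\begin{equation}\label{eq_enc}
\m A\m v_l=\m d_l,\qquad \m B\m v_l=w_l+\m d_l'\pmod p,
\end{equation}
and sends $\m x_l=\delta\bar{\m T}_l^{-1}\m v_l$. If there is no such vector, it sends $\m 0$. The receiver looks for a unique $\m v\in\mathbb Z^D$ with $\m A\m v=\sum_l\m d_l$ and $\|\delta\m v-\m y'\|\le(1+\delta)\sqrt D$. It outputs $\m B\m v-\sum_l\m d_l'$.

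This is a $tn$-dimensional nested lattice code with the ambiguity decoder of \cite{Loe}, as in \cite{ZEZ}. The matrices $\m T_l$ take the place of the scalar lattice scalings used there. Inverting the channel seen through a receive combiner is standard in analog computation \cite{ZH}.

\section{Achievable Rates and Capacity}

\begin{thm}\label{thm_ach}
For every $L$ and $P$,
\begin{equation}\label{eq_ach}
C_L(P)\ge\frac t2\log\frac Pt+\frac12\log\kappa_L.
\end{equation}
\end{thm}

\begin{IEEEproof}
We may assume that the right-hand side is positive. The unit cubes centred at the points of $\mathcal E_l$ cover the ellipsoid
\[
\bigl\{\m v:\|\delta\bar{\m T}_l^{-1}\m v\|\le\sqrt D\,\bigl(\sqrt{P/t}-\delta\|\m T_l^{-1}\|/2\bigr)\bigr\}.
\]
Similarly, $M$ is at most the volume of a ball of radius $(1+3\delta/2)\sqrt D/\delta$. Hence
\[
\frac{|\mathcal E_l|}{M}\ge|\det\m T_l|^{n/N}\left(\frac{\sqrt{P/t}-\delta\|\m T_l^{-1}\|/2}{1+3\delta/2}\right)^{tn}.
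\]
The rate is $\frac1n\log(\min_l|\mathcal E_l|/M)-o(1)$. A suitable choice of $\m U$ and $\delta$ therefore gives any rate below the right-hand side of (\ref{eq_ach}).

The sets $\mathcal E_l$ and the decoding ball have diameter $O(\sqrt n)$. For large $n$, distinct integer points in any one of them are thus distinct modulo $p$. The events (\ref{eq_enc}) for different points of $\mathcal E_l$ are then pairwise independent, each with probability $p^{-k_1-k_2}$. By Chebyshev's inequality, each encoder fails with probability at most $1/n$.

Suppose that all encoders succeed and that $\|\m z'\|\le(1+\delta)\sqrt D$, an event whose probability tends to one. Then $\sum_l\m v_l$ passes the decoder's test and gives the correct sum. A second candidate requires a nonzero integer vector $\m e$ with $\|\delta\m e-\m z'\|\le(1+\delta)\sqrt D$ and $\m A\m e=\m 0$. Since $\m A$ is independent of $\m z'$, this has probability at most $Mp^{-k_1}\le1/n$. Hence some choice of the matrices and dithers has $P_e\to0$.
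\end{IEEEproof}

The main result is that this rate is asymptotically optimal.

\begin{thm}\label{thm_main}
Let $1\le t<r$, and let $(\m H_l)$ be a bounded generic sequence of $r\times t$ matrices of rank $t$. Then
\begin{equation}\label{eq_main}
\lim_{L,P\to\infty}\left[C_L(P)-\frac t2\log\frac Pt\right]=\frac12\log\kappa_\infty,
\end{equation}
where $L$ and $P$ may grow at any relative speed and $\log0=-\infty$. The limit is finite if $\inf_l\sigma_t(\m H_l)>0$.
\end{thm}

To prove the converse, we extract a combiner from an arbitrary code. We show that the Fisher information matrix of the signal received from a suitable set of users is concentrated on $tn$ of the $rn$ dimensions. Any further user is then limited by its channel projected onto those dimensions.

Let $\m s\in\R^d$ and $u$ take finitely many values, and let $\m z\sim\mathcal N(\m 0,\m I_d)$ be independent of them. For $\tau>0$, define
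\begin{equation}
\m J_\tau(\m s|u)=\E[\rh\rh^T]=\E[\rh\,\m z^T],\qquad \rh=\E[\m z\,|\,\m s+\sqrt\tau\m z,\,u].
\end{equation}
We omit $u$ when it is constant. Note that $\m 0\preceq\m J_\tau\preceq\m I$. Differentiating the Gaussian mixture density shows that $-\rh/\sqrt\tau$ is the gradient of the log-density of $\m s+\sqrt\tau\m z$ given $u$. With $I_\tau(\m s)=I(\m s;\m s+\sqrt\tau\m z)$, de Bruijn's identity \cite{CT} gives
\begin{equation}\label{eq_deb}
I_{\tau_0}(\m s)-I_1(\m s)=\int_{\tau_0}^1\frac{d-\tr\m J_\tau(\m s)}{2\tau}\,d\tau.
\end{equation}

The first lemma says that a sum of many independent terms keeps Fisher information only in directions where the terms can be resolved at a much finer scale. The proof starts from the projection identity behind Stam's inequality \cite{Stam}. That repeated convolution fills the scales at which a measure is not atomic is a theme of \cite{Hoch}. Here we need an error that is linear in the dimension.

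\begin{lem}\label{lem_many}
Let $\m s_1,\ldots,\m s_m\in\R^d$ be independent and finitely valued, and let $\tau_i\in[\tau_-,\tau_+]\subset(0,1)$. Put $\m J=\m J_1(\sum_i\m s_i)$ and $\m Q=\frac1m\sum_i\m J_{\tau_i}(\m s_i)$. Then
\begin{equation}
\tr\bigl(\m J(\m I-\m Q)\bigr)\le d\left(\sqrt{\tau_+}+\frac1{\sqrt{m\tau_-}}\right).
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\m y=\sum_i\m s_i+\m z$ and $\rh=\E[\m z|\m y]$. With new independent standard Gaussian vectors $\m g_i$, put
\[
\m z_i=\sqrt{\tau_i}\,\m z+\sqrt{1-\tau_i}\,\m g_i,\qquad \rh_i=\E[\m z_i\,|\,\m s_i+\sqrt{\tau_i}\m z_i].
\]
The vector $\m y$ is the sum of $\m s_i+\sqrt{\tau_i}\m z_i$ and a vector independent of $(\m s_i,\m z_i)$. Therefore $\E[\rh_i|\m y]=\E[\m z_i|\m y]=\sqrt{\tau_i}\rh$. Since $\m y$ is a function of $(\m s_1,\ldots,\m s_m,\m z)$, it follows that
\begin{equation}\label{eq_proj}
\rh=\E[\m v_i|\m y],\qquad\text{where }\m v_i=\tau_i^{-1/2}\,\E[\rh_i|\m s_i,\m z].
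\end{equation}

Expand $\E[\rh_i|\m z_i]$ in Hermite polynomials of $\m z_i$. Its constant term is zero, its linear term is $\m J_{\tau_i}(\m s_i)\m z_i$, and its second moment is at most $d$. By Mehler's formula, conditioning on $\m z$ replaces each Hermite polynomial of degree $k$ in $\m z_i$ by $\tau_i^{k/2}$ times the same polynomial in $\m z$. Thus
\[
\E\bigl\|\E[\m v_i|\m z]-\m J_{\tau_i}(\m s_i)\m z\bigr\|^2\le\tau_id.
\]
The vectors $\m v_i-\E[\m v_i|\m z]$ are independent and centred given $\m z$, and each has second moment at most $d/\tau_-$. Consequently $\frac1m\sum_i\m v_i=\m Q\m z+\m e$, where
\[
(\E\|\m e\|^2)^{1/2}\le\sqrt{d\tau_+}+\sqrt{d/(m\tau_-)}.
\]
By (\ref{eq_proj}), $\tr\m J=\E[\rh^T(\m Q\m z+\m e)]=\tr(\m J\m Q)+\E[\rh^T\m e]$. The Cauchy--Schwarz inequality and $\E\|\rh\|^2\le d$ complete the proof.
\end{IEEEproof}

We apply this to clusters of users with nearly equal channels.

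\begin{lem}\label{lem_rank}
Let $(\m H_l)$ be generic with $\|\m H_l\|\le1$. Fix $\Delta\ge0$, $\eta\in(0,1)$ and an integer $L_1$. There are a finite set $\cB$ of indices larger than $L_1$ and a number $P_0$ with the following property. Let $P\ge P_0$ and $L\ge\max\cB$, and consider codes of rate at least $\frac t2\log P-\Delta$ with $P_e\to0$. For all large $n$, some combiner $\m U$ of length $n$ satisfies
\begin{equation}\label{eq_rank}
\tr\bigl((\m I-\m U^T\m U)\,\m J_1(\m s_\cB|u_\cB)\bigr)\le c\eta n,\qquad c=2r(t+2)+3.
\end{equation}
\end{lem}

\begin{IEEEproof}
Below, $c_1$ and $c_2$ depend only on $r$, $t$ and $\Delta$. Let $\varepsilon\in(0,\eta^2)$, to be fixed in Step 2, and let $m=\lceil\eta^{-4}\varepsilon^{-2}\rceil$.

\emph{Step 1: the clusters.} Within the subsequence given by genericity, choose a subsequence that converges to some $\m H_*$. The columns of each of its tails span $\R^r$. We can therefore choose $m$ disjoint clusters of $r$ users, with indices larger than $L_1$ and channels within $\varepsilon/\sqrt r$ of $\m H_*$, such that the columns of each cluster span $\R^r$. The $r\times rt$ matrix $\m G$ formed by the channels of a cluster is within $\varepsilon$ of $[\m H_*\cdots\m H_*]$, which has rank at most $t$. Its singular values thus satisfy
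\begin{equation}\label{eq_sv}
\sigma_1^2\le r,\qquad \sigma_{t+1}\le\varepsilon,\qquad \sigma_r>0.
\end{equation}
Let $\cB$ be the union of the clusters. Choose $P_0\ge1$ with $P_0\sigma_r^2\ge1$ for every cluster.

\emph{Step 2: one cluster.} Let $\m x\in\R^{rtn}$ collect the inputs of a cluster. Its received signal is $\m s=\bar{\m G}\m x$, where $\bar{\m G}=\m I_n\otimes\m G$. Let $\tilde{\m z}$ be standard Gaussian in $\R^{rtn}$, with a part $\tilde{\m z}_l$ for each user. Since $\|\m H_l\|\le1$, the observation $\bH_l\m x_l+\m z$ can be simulated from $\m x_l+\tilde{\m z}_l$. The subset property, Fano's inequality and the independence of the users give, for large $n$,
\[
I(\m x;\m x+\tilde{\m z})\ge rn\left(\tfrac t2\log P-\Delta-1\right).
\]
Split $\m x+\tilde{\m z}$ into its components in the kernel and in the row space of $\bar{\m G}$. These are independent given $\m x$, so the mutual information is at most the sum of the two separate ones. By the power constraint, the kernel contributes at most $\frac{r(t-1)n}2\log(2P)$. Hence
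\begin{equation}\label{eq_full}
I(\m s;\m s+\bar{\m G}\tilde{\m z})\ge n\left(\tfrac r2\log P-c_1\right).
\end{equation}
Adding independent noise cannot increase mutual information or decrease differential entropy. So (\ref{eq_full}) gives
\begin{align*}
I_{\varepsilon^2}(\m s)&\ge I(\m s;\m s+\bar{\m G}\tilde{\m z}+\varepsilon\m z)
\ge h(\m s+\bar{\m G}\tilde{\m z})-h(\bar{\m G}\tilde{\m z}+\varepsilon\m z)\\
&\ge\frac n2\sum_{i=1}^r\log\frac{P\sigma_i^2}{\sigma_i^2+\varepsilon^2}-c_1n.
\end{align*}
On the other hand, the expected energy of $\m s$ along the $i$th left singular direction of $\m G$ is at most $rnP\sigma_i^2$. Since $P\sigma_i^2\ge1$,
\[
I_1(\m s)\le\frac n2\sum_{i=1}^r\log\bigl((r+1)P\sigma_i^2\bigr).
\]
Put $\lambda=\log(1/\varepsilon)$. Subtracting and using (\ref{eq_sv}), we obtain $I_{\varepsilon^2}(\m s)-I_1(\m s)\ge n((r-t)\lambda-c_2)$. By (\ref{eq_deb}),
\[
\int_{\varepsilon^2}^{\eta^4}\frac{\tr\m J_\tau(\m s)}{2\tau}\,d\tau\le n(t\lambda+c_2).
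\]
We now fix $\varepsilon$ so small that $t\lambda+c_2\le(t+\eta)(\lambda-2\log(1/\eta))$. This choice depends only on $r,t,\Delta,\eta$. Then some $\tau\in[\varepsilon^2,\eta^4]$ satisfies $\tr\m J_\tau(\m s)\le(t+\eta)n$.

\emph{Step 3: all clusters.} Apply Lemma~\ref{lem_many} to the $m$ cluster signals, with these values of $\tau$. With $\m J=\m J_1(\m s_\cB)$, we get
\[
\m 0\preceq\m Q\preceq\m I,\qquad \tr\m Q\le(t+\eta)n,\qquad \tr\bigl(\m J(\m I-\m Q)\bigr)\le2\eta^2rn.
\]
Let $\m f_1,\ldots,\m f_{rn}$ be orthonormal eigenvectors of $\m Q$, with eigenvalues $q_1\ge q_2\ge\cdots$. Then $q_i\le(t+\eta)n/i$, so $1-q_i\ge\eta/(t+2)$ for $i\ge(t+2\eta)n$. The sum of $\m f_i^T\m J\m f_i$ over these indices is therefore at most $2r(t+2)\eta n$. There are at most $2\eta n$ other indices $i>tn$, and each contributes at most one. The combiner $\m U$ with rows $\m f_1^T,\ldots,\m f_{tn}^T$ thus satisfies
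\[
\tr\bigl((\m I-\m U^T\m U)\m J\bigr)\le(c-1)\eta n.
\]

\emph{Step 4: conditioning on the sum.} Write $\m y=\m s_\cB+\m z$, $u=u_\cB$ and $\rh(\m y,u)=\E[\m z|\m y,u]$. Let $u'$ be a conditionally independent copy of $u$ given $\m y$. By the subset property, $\Pr(u\ne u')\le2P_e$. The matrix $\m J_1(\m s_\cB|u)-\m J$ is the expected conditional covariance of $\rh(\m y,u)$ given $\m y$. It is positive semidefinite, and its trace is
\[
\tfrac12\E\|\rh(\m y,u)-\rh(\m y,u')\|^2\le2\,\E\bigl[\|\rh(\m y,u)\|^2\,1\{u\ne u'\}\bigr]\le2\sqrt{2P_e\,\E\|\m z\|^4}.
\]
This is $o(n)$, which proves (\ref{eq_rank}).
\end{IEEEproof}

The next lemma turns Fisher information into a rate bound. It is a coordinatewise form of the HWI inequality \cite{OV}, and related forms appear in \cite{ES}. We include a proof.

\begin{lem}\label{lem_hwi}
Let $\m J=\m J_1(\m s|u)$ with $\m s\in\R^{rn}$. Let $\m x\in\R^{tn}$ be finitely valued and independent of $(\m s,u,\m z)$. For any orthonormal basis $(\m e_i)$ of $\R^{tn}$, with $P_i=\E(\m e_i^T\m x)^2$,
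\begin{equation}
I(\m x;\bH\m x+\m s+\m z\,|\,u)\le\sum_{i=1}^{tn}\log\left(1+\sqrt{P_i}\,\|\m J^{1/2}\bH\m e_i\|\right).
\end{equation}
\end{lem}

\begin{IEEEproof}
First let $\alpha$ and $\alpha'$ be obtained by adding the same independent Gaussian variable to two finitely valued real variables. Let $f$ be the density of $\alpha$, and put $F=\E(f'(\alpha)/f(\alpha))^2$. Let $T$ be the increasing map that carries the law of $\alpha$ to that of $\alpha'$. It is smooth, and $T(a)-a$ is bounded because $\alpha'-\alpha$ is bounded. A change of variables, Jensen's inequality and integration by parts give
\begin{align}
h(\alpha')-h(\alpha)&=\E\log T'(\alpha)\le\log\left(1-\E\left[(T(\alpha)-\alpha)\frac{f'(\alpha)}{f(\alpha)}\right]\right)\notag\\
&\le\log\left(1+\sqrt{F\,\E(\alpha'-\alpha)^2}\right).\label{eq_1d}
\end{align}
The last step uses the fact that the increasing coupling minimizes the mean squared distance.

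Now put $\m g_i=\bH\m e_i$, $\xi_i=\m e_i^T\m x$ and $\m y_i=\m s+\m z+\sum_{j\le i}\xi_j\m g_j$. The mutual information equals $\sum_i[h(\m y_i|u)-h(\m y_{i-1}|u)]$. For $\m g_i\ne\m 0$, write $\m y_{i-1}=\alpha\m g_i+\m v$ with $\m v\perp\m g_i$. The $i$th term is then $h(\alpha+\xi_i|\m v,u)-h(\alpha|\m v,u)$, and (\ref{eq_1d}) applies for each value of $(\m v,u)$.

The derivative of the conditional log-density of $\alpha$ is $-\m g_i^T\E[\m z|\m y_{i-1},u]$. Since $\E[\m z|\m y_0,u,\m x]=\E[\m z|\m y_0,u]$, this is a conditional expectation of $-\m g_i^T\E[\m z|\m y_0,u]$. Its second moment is thus at most $\m g_i^T\m J\m g_i$. Averaging (\ref{eq_1d}) over $(\m v,u)$ with the Jensen and Cauchy--Schwarz inequalities proves the lemma.
\end{IEEEproof}

The length of the combiner in Lemma~\ref{lem_rank} is unbounded, so we must control small singular values uniformly in the length. We use a Gaussian perturbation, an idea that appears in \cite{Sni}. We need the following formula \cite{Good}. If $\m W$ is a $k\times k'$ matrix of independent $\mathcal{CN}(0,1)$ entries and $k\le k'$, then
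\begin{equation}\label{eq_wis}
\E\log\det(\m W\m W^*)=\sum_{j=k'-k+1}^{k'}\psi(j).
\end{equation}
Here $\psi$ is the digamma function, which satisfies $\log j-1/j\le\psi(j)\le\log j$.

\begin{lem}\label{lem_reg}
Let $\cF$ be a finite set of $r\times t$ matrices with $\sigma_t(\m H)\ge a>0$ for all $\m H\in\cF$.
\begin{enumerate}
\item For any random complex $tN\times rN$ matrix $\m V$ for which the two logarithms below are integrable,
\begin{equation}\label{eq_rand}
N\log\kappa(\cF)\ge\min_{\m H\in\cF}\E\log|\det(\m V\bH)|^2-\E\log\det(\m V\m V^*).
\end{equation}
\item Let $\theta>0$ and $\zeta=a\theta/e$. For any combiner $\m U$ of any length $N$, some $\m H\in\cF$ satisfies
\begin{equation}\label{eq_reg}
\frac2N\sum_{i=1}^{tN}\log\max\{\sigma_i(\m U\bH),\zeta\}\le\log\kappa(\cF)+(r+t)\theta.
\end{equation}
\end{enumerate}
\end{lem}

\begin{IEEEproof}
1) Write $(\m V\m V^*)^{-1/2}\m V=\m X+\mathrm i\m Y$. The real matrix $\left[\begin{smallmatrix}\m X&-\m Y\\ \m Y&\m X\end{smallmatrix}\right]$ is a combiner of length $2N$. Its product with $\m I_{2N}\otimes\m H$ has determinant $|\det(\m V\bH)|^2/\det(\m V\m V^*)$. Take the direct sum of many independent samples and apply the law of large numbers.

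2) Put $D=tN$ and $\m V=\m U+\sqrt{\theta/D}\,\m W$, where $\m W$ has independent $\mathcal{CN}(0,1)$ entries. Since $\E\m V\m V^*=(1+\theta r/t)\m I$, concavity gives $\E\log\det(\m V\m V^*)\le rN\theta$.

For the other term, let $\m X$ and $\m Y$ be independent square matrices, with the law of $\m Y$ invariant under multiplication by complex numbers of modulus one. Subharmonicity of $\omega\mapsto\log|\det(\m X+\omega\m Y)|$ gives
\begin{equation}\label{eq_sub}
\E\log|\det(\m X+\m Y)|\ge\E\log|\det\m X|.
\end{equation}
Since $\bH^T\bH\succeq a^2\m I$, the matrix $\m W\bH$ has the law of $a\m W'+\m W''$. Here $\m W'$ is a standard complex Gaussian $D\times D$ matrix and $\m W''$ is an independent circular Gaussian matrix. By (\ref{eq_sub}), we may drop $\m W''$. By unitary invariance, we may take $\m U\bH$ diagonal, with entries $\sigma_i$.

Let $k$ of these entries be smaller than $\zeta$. Use (\ref{eq_sub}) to drop all entries of $\m W'$ outside the corresponding $k\times k$ block. Within that block, multiplying the deterministic part by an independent uniform phase does not change the expectation, so (\ref{eq_sub}) lets us drop that part too. By (\ref{eq_wis}) and $\sum_{j\le k}\psi(j)\ge k\log k-2k$,
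\begin{align*}
\E\log|\det(\m V\bH)|^2&\ge\sum_{\sigma_i\ge\zeta}\log\sigma_i^2+k\log\frac{a^2\theta k}{e^2D}\\
&=2\sum_i\log\max\{\sigma_i,\zeta\}+k\log\frac k{\theta D}.
\end{align*}
The last term is at least $-\theta D$. Substituting in (\ref{eq_rand}) gives (\ref{eq_reg}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}]
The lower bound follows from Theorem~\ref{thm_ach} and $\kappa_L\ge\kappa_\infty$. By (\ref{eq_reg}), $\log\kappa(\cF)\ge2t\log\zeta-(r+t)\theta$. This shows that every $\kappa_L$ is positive, and it proves the finiteness claim.

For the upper bound, we may assume $\|\m H_l\|\le1$, since dividing the channels by $b$ and multiplying $P$ by $b^2$ gives an equivalent statement. Fix $L_1$, $\theta>0$ and $\eta\in(0,1)$. Take $\zeta$ from Lemma~\ref{lem_reg} for $\cF=\{\m H_1,\ldots,\m H_{L_1}\}$. Take $\cB$ and $P_0$ from Lemma~\ref{lem_rank} with $\Delta=\frac t2\log t-\frac12\log\kappa_{L_1}\ge0$. We claim that, for all $L\ge\max\cB$ and $P\ge P_0$,
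\begin{equation}\label{eq_final}
C_L(P)\le t\log\left(\sqrt{\frac Pt}+\frac1\zeta\right)+\frac12\log\kappa_{L_1}+\frac{(r+t)\theta}2+\frac{\sqrt{ct\eta}}\zeta.
\end{equation}

The right-hand side exceeds $\frac t2\log P-\Delta$, so it suffices to consider achievable rates $R\ge\frac t2\log P-\Delta$. For large $n$, let $\m U$ be the combiner from Lemma~\ref{lem_rank}, and put $\m J=\m J_1(\m s_\cB|u_\cB)$. Choose $l\le L_1$ such that $\m H_l$ satisfies (\ref{eq_reg}) for this $\m U$. Note that $l\notin\cB$. By the subset property for $\cB\cup\{l\}$, the message $w_l$ can be estimated from $\bH_l\m x_l+\m s_\cB+\m z$ and $u_\cB$. Fano's inequality gives
\begin{equation}\label{eq_fano}
(1-P_e)nR-\log2\le I(\m x_l;\bH_l\m x_l+\m s_\cB+\m z\,|\,u_\cB).
\end{equation}

Let $\m e_i$ be the right singular vectors of $\m U\bH_l$, with singular values $\sigma_i$. Put $\hat\sigma_i=\max\{\sigma_i,\zeta\}$ and $d_i=\|\m J^{1/2}(\m I-\m U^T\m U)\bH_l\m e_i\|$. Since $\m J\preceq\m I$,
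\[
\|\m J^{1/2}\bH_l\m e_i\|\le\hat\sigma_i+d_i.
\]
By (\ref{eq_rank}), $\sum_id_i^2\le c\eta n$, and hence $\sum_id_i\le n\sqrt{ct\eta}$. Since $\hat\sigma_i\ge\zeta$,
\[
\log\left(1+\sqrt{P_i}\,(\hat\sigma_i+d_i)\right)\le\log\left(\sqrt{P_i}+\frac1\zeta\right)+\log\hat\sigma_i+\frac{d_i}\zeta.
\]
Apply Lemma~\ref{lem_hwi} to (\ref{eq_fano}) and sum this inequality over $i$. By concavity and $\sum_iP_i\le nP$, the first terms sum to at most $tn\log(\sqrt{P/t}+1/\zeta)$. The second terms are bounded by (\ref{eq_reg}). Dividing by $n$ and letting $n\to\infty$ proves (\ref{eq_final}).

Subtract $\frac t2\log\frac Pt$ from (\ref{eq_final}) and take the upper limit as $L,P\to\infty$. Then let $\eta\to0$, $\theta\to0$ and $L_1\to\infty$, in this order. This completes the proof.
\end{IEEEproof}

\begin{remark}
Genericity cannot be dropped. Let $t=1$, and let the channels cycle through the $r$ standard basis vectors. Each antenna can decode the sum of its own users at rate $\frac12\log P$ \cite{NG}, so the limit in (\ref{eq_main}) is $0$. However, $\kappa_\infty=1/r$ by Corollary~\ref{coro_sdp} below. An arbitrarily small generic perturbation of these channels lowers the limit by about $\frac12\log r$.
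\end{remark}

\begin{remark}
The thresholds on $L$ and $P$ produced by the proof are very large and depend on the channel sequence. Theorem~\ref{thm_main} does not assert that (\ref{eq_ach}) is tight for a fixed number of users or at a fixed power.
\end{remark}

\section{Case Study}

We now evaluate $\kappa_\infty$. The next lemma allows us to test a combiner on convenient channels.

\begin{lem}\label{lem_clo}
If $\cF$ is a finite set of rank-$t$ matrices in the closure of $\{\m H_l\}$, then $\kappa_\infty\le\kappa(\cF)$.
\end{lem}

\begin{IEEEproof}
Take $\theta$ and $\zeta$ as in Lemma~\ref{lem_reg}. Given $\xi>0$, choose $L$ so that each member of $\cF$ is within $\xi$ of some $\m H_l$ with $l\le L$. For any combiner $\m U$, take $\m H$ satisfying (\ref{eq_reg}) and a nearby $\m H_l$. Then $\sigma_i(\m U\bH_l)\le(1+\xi/\zeta)\max\{\sigma_i(\m U\bH),\zeta\}$. Hence $\log\kappa_L\le\log\kappa(\cF)+(r+t)\theta+2t\xi/\zeta$. Let $\xi\to0$ and then $\theta\to0$.
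\end{IEEEproof}

\subsection{Channels of dimension or codimension one}

For $t=r-1$, let $\m c_l$ be a vector orthogonal to the columns of $\m H_l$ with $\|\m c_l\|^2=\det(\m H_l^T\m H_l)$. For $t=1$, let $\m c_l=\m H_l$. These two cases cover all real configurations with $t<r\le3$.

\begin{coro}\label{coro_sdp}
If $t=1$ or $t=r-1$, then
\begin{equation}\label{eq_sdp}
\kappa_\infty=\max_{\m K\succeq\m 0,\ \tr\m K=1}\ \inf_l\ \m c_l^T\m K\m c_l.
\end{equation}
\end{coro}

\begin{IEEEproof}
By compactness, it suffices to prove the corresponding formula for each $\kappa_L$. Let $t=1$. Group the columns of a combiner by receive antenna into $N\times N$ blocks $\m U_1,\ldots,\m U_r$, so that $\m U(\m I_N\otimes\m h)=\sum_jh_j\m U_j$. The matrix with entries $K_{jk}=\tr(\m U_j^T\m U_k)/N$ is positive semidefinite with unit trace. The inequality of arithmetic and geometric means gives $|\det\sum_jh_j\m U_j|^{2/N}\le\m h^T\m K\m h$.

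For the reverse inequality, we use a real orthogonal design \cite{TJC} at the receiver, in the manner of space-time line codes \cite{Joung}. The matrices
\[
\m E_j=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(j-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes\m I_2^{\otimes(r-j)},\qquad j=1,\ldots,r,
\]
are symmetric, square to $\m I$ and anticommute. Given $\m K$, put $\m U_j=\sum_k(\m K^{1/2})_{kj}\m E_k$. Then $\sum_j\m U_j\m U_j^T=\m I$ and $(\sum_jh_j\m U_j)^2=(\m h^T\m K\m h)\m I$ for every $\m h$.

Now let $t=r-1$. Complete a combiner $\m U$ to an orthogonal matrix by $N$ further rows $\m U^\perp$. Complementary minors of an orthogonal matrix have equal absolute values. Applying this after orthonormalizing the columns of $\m H_l$ gives
\[
|\det(\m U\bH_l)|=|\det(\m U^\perp(\m I_N\otimes\m c_l))|.
\]
As $\m U^\perp$ ranges over all combiners for $t=1$, the first case applies.
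\end{IEEEproof}

\subsection{Isotropic MIMO MAC}

Let the $\m H_l$ be independent and uniformly distributed on the $r\times t$ matrices with orthonormal columns. The sequence is almost surely generic and dense in this set. The constant term of the cut-set bound (\ref{eq_cut}) is zero.

\begin{coro}\label{coro_iso}
For these channels, almost surely,
\begin{equation}\label{eq_iso}
\frac{t^t(r-t)^{r-t}}{r^r}\le\kappa_\infty\le\binom rt^{-1},
\end{equation}
with equality on the right if $t=1$ or $t=r-1$. In particular,
\begin{equation}\label{eq_iso2}
0\le\lim_{L,P\to\infty}\left[\frac t2\log\frac Pt-\frac12\log\binom rt-C_L(P)\right]\le\frac14\log\frac{8t(r-t)}r\le\frac14\log(2r).
\end{equation}
\end{coro}

\begin{IEEEproof}
For the lower bound, use (\ref{eq_rand}) with a standard complex Gaussian $\m V$. By (\ref{eq_wis}), its right-hand side equals $-\log\binom{rN}{tN}+O(\log N)$. Divide by $N$ and let $N\to\infty$.

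For the upper bound, we prove a block form of the Cauchy--Binet formula. Let $\m U_1,\ldots,\m U_r$ be any $tN\times N$ matrices, and let $\m U_S$ consist of the blocks indexed by $S$. Then
\begin{equation}\label{eq_cb}
\sum_{|S|=t}|\det\m U_S|^{2/N}\le\det\Bigl(\sum_j\m U_j\m U_j^T\Bigr)^{1/N}.
\end{equation}
We use induction on $r$, the cases $t=0$ and $t=r$ being trivial. By continuity, we may assume that $\m A=\sum_{j<r}\m U_j\m U_j^T$ is invertible. Rotate the rows so that $\m U_r$ consists of an $N\times N$ block $\m D$ above zeros. Let $\m A'$ be the lower right block of $\m A$ of size $(t-1)N$, and let $\m A''$ be its Schur complement. Minkowski's determinant inequality gives
\begin{align*}
\det(\m A+\m U_r\m U_r^T)^{1/N}&=(\det\m A')^{1/N}\det(\m A''+\m D\m D^T)^{1/N}\\
&\ge(\det\m A)^{1/N}+|\det\m D|^{2/N}(\det\m A')^{1/N}.
\end{align*}
By induction, the two terms bound the sums over $S\not\ni r$ and $S\ni r$, respectively. This proves (\ref{eq_cb}).

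For a combiner with its columns grouped by antenna, the right-hand side of (\ref{eq_cb}) is one. Hence $\kappa(\cF)\le\binom rt^{-1}$ for the set $\cF$ of matrices formed by $t$ columns of $\m I_r$, and Lemma~\ref{lem_clo} applies. The equality cases follow from (\ref{eq_sdp}) with $\m K=\m I/r$. Finally, the ratio of the two bounds in (\ref{eq_iso}) is at most $\sqrt{8t(r-t)/r}$ \cite[Lemma 17.5.1]{CT}, so Theorem~\ref{thm_main} gives (\ref{eq_iso2}).
\end{IEEEproof}

\begin{remark}\label{rem_multi}
In the reciprocal multicast channel, an $r$-antenna transmitter with power $P$ sends one message through all the matrices $\m H_l^T$. Its capacity is $\max_{\m K\succeq\m 0,\,\tr\m K\le P}\inf_l\frac12\log\det(\m I+\m H_l^T\m K\m H_l)$. Here this equals $\frac t2\log(1+P/r)$, by concavity and $\E\m H_l\m H_l^T=\frac tr\m I$. In the limit, computing is therefore slower than multicasting by at least $\frac12\log\bigl[\binom rt(t/r)^t\bigr]$, which is positive for $2\le t<r$. For $r=2t$, the difference is at least $\frac t2\log2-\frac14\log(4t)$.
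\end{remark}

\subsection{Complex SIMO MAC}

Consider a complex single-input multiple-output (SIMO) MAC with $q\ge2$ receive antennas. It is a real channel with $t=2$ and $r=2q$. Let the channel vectors be independent and uniform on the unit sphere of $\mathbb C^q$. The sequence is almost surely generic, so Theorem~\ref{thm_main} applies. As in Remark~\ref{rem_multi}, the multicast capacity corresponds to $\kappa_\infty=q^{-2}$.

\begin{coro}
For these channels, almost surely, $\kappa_\infty=q^{-2}$ if $q=2$, and $\kappa_\infty<q^{-2}$ if $q\ge3$.
\end{coro}

\begin{IEEEproof}
Group the columns of a combiner by complex antenna into $2N\times2N$ blocks $\m U_j$. Let $\bm\Omega=-\bm\Omega^T$ represent multiplication by $\mathrm i$. The combined channel of $\m h$ is $\m T(\m h)=\sum_j\m U_j(\operatorname{Re}h_j\,\m I+\operatorname{Im}h_j\,\bm\Omega)$. Write $\|\m X\|_*^2=\tr(\m X^T\m X)/(2N)$.

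Let $\cF$ consist of the standard basis vectors $\m e_j$ and the vectors $(\m e_j+\omega\m e_k)/\sqrt2$ with $j\ne k$ and $\omega^4=1$. The average of $\|\m T(\m h)\|_*^2$ over $\cF$ is $1/q$, and $|\det\m T|^{2/N}\le\|\m T\|_*^4$. Hence $\kappa_\infty\le\kappa(\cF)\le q^{-2}$.

For $q=2$, let $y_{js}$ be the output of antenna $j$ at time $s$. The Alamouti combiner \cite{Ala,Joung} $(y_{11}+y_{22}^*,\ y_{21}-y_{12}^*)/\sqrt2$ makes $\sqrt2\,\m T(\m h)$ orthogonal for every unit vector $\m h$, so equality holds.

For $q\ge3$, we use an approximate form of the nonexistence of full-rate complex orthogonal designs (cf.\ \cite{TJC}). Suppose that a sequence of combiners approaches the value $q^{-2}$ on $\cF$. Write $\m X\approx\m Y$ if $\|\m X-\m Y\|_*\to0$. All matrices below have bounded operator norm, so this relation respects products. For each $\m h\in\cF$, the arithmetic and geometric means of the eigenvalues $\mu_i\in(0,q]$ of $q\m T^T\m T$ both tend to one. The average of $\mu_i-1-\log\mu_i$ then tends to zero, and so $q\m T^T\m T\approx\m I$.

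Put $\m B_{jk}=q\m U_j^T\m U_k$. The vectors in $\cF$ give, for $j\ne k$,
\[
\m B_{jj}\approx\m I,\qquad \m B_{kj}\approx-\m B_{jk},\qquad \m B_{jk}\bm\Omega\approx-\bm\Omega\m B_{jk}.
\]
Since $\m U_j$ is square, we also have $q\m U_j\m U_j^T\approx\m I$. Hence $\m B_{13}\approx\m B_{12}\m B_{23}$, which gives $\m B_{13}\bm\Omega\approx\bm\Omega\m B_{13}$. Thus $\m B_{13}\approx\m 0$, contradicting $\m B_{13}^T\m B_{13}\approx\m I$.
\end{IEEEproof}

\section{Conclusion}

We have determined the constant term of the high-SNR capacity for computing a sum over a Gaussian MIMO MAC, in the limit of many users with bounded, generic channels of full column rank. In this limit, one long lattice per user is optimal when it is used with matrix scaling and a space-time combiner. The resulting rate can be far below both the cut-set bound and the multicast capacity. The formula (\ref{eq_kappa}) involves combiners of all lengths, and we do not know a finite-dimensional expression for it in general. Also left open are the exact capacity at a fixed power and the number of users needed to approach the limit.

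\end{document}
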